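# THE κ/ln κ BARRIER FOR CONJUGATE GRADIENT METHODS WITH NONNEGATIVE PARAMETERS AND EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much can be gained by choosing the parameters of a spectral conjugate gradient (CG) direction $d_k=-\theta_kF(x_k)+\beta_kd_{k-1}$ with $\theta_k>0$ and $\beta_k\ge0$. The line search is exact, and the equation $F(x)=0$ is unconstrained, with $F$ the gradient of a smooth strongly convex function of condition number $\kappa$. With a new restart test that uses no problem constants, the conjugate descent (CD) method reduces the objective gap by a factor $\varepsilon$ in $O((\kappa/\ln\kappa)\ln(1/\varepsilon))$ iterations. Conversely, for large $\kappa$ and in dimension at least $\kappa$, every deterministic rule for such parameters needs $\Omega(\kappa/\ln\kappa)$ iterations to halve the gap on some problem. Thus the best rule gains exactly a logarithmic factor over steepest descent, and none attains the order $\sqrt\kappa$ of the linear CG method.

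**MSC:** 65K05; 90C25; 90C52; 90C60

**Keywords:** Nonlinear monotone equations, Conjugate descent method, Restart, Complexity lower bound

## 1. Introduction

Consider the equation

$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$

where $F$ is continuous and monotone, and write $F_k=F(x_k)$. Many low-storage methods for (1.1) use a direction

$$d_k=\begin{cases}-F_k,&\text{if }k=0,\\-\theta_kF_k+\beta_kd_{k-1},&\text{if }k\ge1,\end{cases}\qquad \theta_k>0,\quad\beta_k\ge0.\tag{1.2}$$

One example is Fletcher's CD direction [1], in which $\theta_k=1$ and

$$\beta_k^{CD}=\frac{\|F_k\|^2}{-\langle d_{k-1},F_{k-1}\rangle}.$$

Others are the Fletcher–Reeves (FR) and Dai–Yuan directions, the truncated Polak–Ribière–Polyak (PRP) direction of Gilbert and Nocedal [2], and their hybrids and restarted versions; see [3]. Abubakar et al. [4] proposed three directions of the form

$$d_k=-F_k+\beta_k^{CD}\alpha_{k-1}d_{k-1}-\lambda_kF_k,\tag{1.3}$$

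where $\alpha_{k-1}$ is the previous step size. They combined them with the projection step of Solodov and Svaiter [5] to treat convex constraints, and compared them numerically. Behind such comparisons lies a question about the whole family: which parameters are best, and how good are they?

We study this question in the setting from which the formulas come. Here $F=\nabla f$, where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, and $\kappa=L/\mu$. No projection is used, and the line search is exact:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad\langle F_{k+1},d_k\rangle=0.\tag{1.4}$$

Under (1.4), the three choices in [4] have $\lambda_k\geq0$, so (1.3) is a case of (1.2).

Steepest descent needs order $\kappa$ iterations to halve the gap $f-\min f$ in the worst case [6]. The linear CG method needs only order $\sqrt\kappa$ on quadratics. For general $f$, Nemirovski and Yudin [7] showed that classical CG formulas lose this advantage. Das Gupta et al. [8] obtained nonasymptotic bounds for FR and PRP, with examples on which they do no better than steepest descent. Kuruzov et al. [9] gave an example on which the plane-search form of CG follows the steepest descent trajectory.

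These results concern particular methods. Since line-search methods that store an additional vector do reach the order $\sqrt\kappa$ [10], one might expect a better formula in (1.2) to reach it too. We know of no earlier rule of the form (1.2), (1.4) with a guarantee of order $o(\kappa)$, and of no lower bound above order $\sqrt\kappa$ that holds for all such rules.

We prove that, in high dimension, the optimal order for halving the gap is $\kappa/\ln\kappa$ among deterministic rules of this form. Section 2 presents a restarted CD method that attains this order (Theorem 2.5). Section 3 proves the matching lower bound (Theorem 3.6), even for rules that know $\mu$, $L$ and the whole history of iterates, values and residuals. Section 4 concludes.

## 2. Algorithm: Inspiration and convergence analysis

The following assumptions are in force.

($K_1$) $F=\nabla f$ for a function $f:\mathbb R^n\to\mathbb R$.

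($K_2$) $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$.

($K_3$) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$, and $\kappa=L/\mu\ge2$.

**Definition 2.1.** A *nonnegative CG rule* chooses $\theta_k>0$ and $\beta_k\ge0$ as arbitrary deterministic functions of $\mu$, $L$ and $(x_j,f(x_j),F_j)_{j\le k}$. Its iterates are given by (1.2) and (1.4).

Let $\bar x$ be the solution of (1.1), and put $\Delta_k=f(x_k)-f(\bar x)$. We use the standard inequalities

$$\tfrac\mu2\|x_k-\bar x\|^2\le\Delta_k\le\langle F_k,x_k-\bar x\rangle,\qquad2\mu\Delta_k\le\|F_k\|^2\le2L\Delta_k.\tag{2.1}$$

An exact step satisfies

$$\Delta_k-\Delta_{k+1}\ge\tfrac\mu2\|x_{k+1}-x_k\|^2,\qquad\text{and}\qquad\Delta_k-\Delta_{k+1}\ge\frac{\|F_k\|^2}{2L}\ \text{ if }d_k=-F_k.\tag{2.2}$$

The method rests on one observation. While CD makes little progress, the sum of $\|F_j\|^{-2}$ stays bounded. Since the harmonic series diverges, some residual must become unusually large. A restart at that moment pays for all the preceding steps, with a logarithmic factor to spare.

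**Algorithm 1**

**Step 0.** Choose $x_0$ and set $k=k_0=0$.

**Step 1.** Set $q=\lceil(k-k_0+1)^{1/4}\rceil$, $k_1=k+q^2$, $\chi=q\|F_k\|^2$ and $j=0$.

**Step 2.** If $F_k=0$, stop. Set $d_k=-F_k$ if $j=0$, and $d_k=-F_k+\beta_k^{CD}d_{k-1}$ otherwise. Compute $x_{k+1}$ by (1.4), and increase $k$ and $j$ by one.

**Step 3.** If $k<k_1$, go to Step 4. Otherwise set $k_0=k$ if $\|F_k\|\le\|F_{k_0}\|/2$, and in either case go to Step 1.

**Step 4.** If $\|F_k\|^2\ge j\chi$, set $j=0$ (*success*). If not, and $j=q$, set $j=0$ and halve $\chi$ (*failure*). Go to Step 2.

**Remark 2.2.** Algorithm 1 is a nonnegative CG rule that uses only values of $F$. A *cycle* is the block of iterations between two restarts. A *stage* is the block between two visits to Step 1, and a *period* is the block between two updates of $k_0$. We may assume below that the algorithm does not stop.

The orthogonality identity in the next proof is classical [11]. Weighted sums of gradients are tested against $x_j-\bar x$ in a related way in [7, 12].

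**Lemma 2.3.** *Suppose that a cycle generates $x_r,\dots,x_e$, and let $S=\sum_{j=r}^e\|F_j\|^{-2}$. Then*

$$\Delta_e\sqrt S\le\|x_e-\bar x\|+\sum_{j=r}^{e-1}\|x_{j+1}-x_j\|.$$

*Proof.* Put $P_j=\sum_{i=r}^jF_i/\|F_i\|^2$. By (1.4), $\langle d_j,F_j\rangle=-\|F_j\|^2$, so induction gives $d_j=-\|F_j\|^2P_j$ for $r\le j<e$. Hence $F_{j+1}\perp P_j$, and $\|P_j\|^2\le S$ for $r\le j\le e$. By (2.1) and summation by parts,

$$\Delta_eS\le\sum_{j=r}^e\frac{\langle F_j,x_j-\bar x\rangle}{\|F_j\|^2}=\langle P_e,x_e-\bar x\rangle+\sum_{j=r}^{e-1}\langle P_j,x_j-x_{j+1}\rangle.$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 2.4.** *If a stage starts with gap $\Delta$ and $q\ge2\log_2(128q\kappa)+2$, then it decreases $f$ by at least*

$$\Delta\min\Big\{\frac1{2q},\frac{q^2\ln q}{256\kappa}\Big\}.$$

*Proof.* Suppose the decrease is less than $\Delta/(2q)$. Put $D=\sqrt{2\Delta/\mu}$ and $H=\sum_{j=1}^q1/j$. Throughout the stage, $\Delta_k\ge\Delta/2$ and $\|x_k-\bar x\|\le D$. By (2.2) and the Cauchy–Schwarz inequality, each cycle has path length at most $D$. Lemma 2.3 then gives $S\le32/(\mu\Delta)$ for each cycle.

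A failed cycle has $S>H/\chi$, so $\chi$ is halved only when $\chi>H\mu\Delta/32$. Initially $2q\mu\Delta\le\chi\le2qL\Delta$. Therefore $\chi\ge H\mu\Delta/64$ throughout, and there are at most $\log_2(128q\kappa)$ failures.

The failed cycles and the last cycle thus occupy at most $q^2/2$ iterations. Every other cycle, of length $j$ say, is followed within the stage by a steepest descent step. That step decreases $f$ by at least $j\chi/(2L)$. These decreases add up to at least $q^2H\Delta/(256\kappa)$. ∎

**Theorem 2.5.** *There is an absolute constant $C$ such that, under ($K_1$)–($K_3$) and for $0<\varepsilon\le1/2$, Algorithm 1 satisfies*

$$\Delta_k\le\varepsilon\Delta_0\qquad\text{whenever}\qquad k\ge C\,\frac{\kappa}{\ln\kappa}\ln\frac1\varepsilon.$$

*Proof.* The algorithm does not use $L$. By enlarging $L$ and $C$, we may assume that $\kappa$ exceeds any given absolute constant.

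A stage that starts with $\kappa^{1/3}\le k-k_0\le\kappa^{6/5}$ has $\kappa^{1/12}\le q\le2\kappa^{3/10}$. By Lemma 2.4, it multiplies the gap by at most $\exp(-q^2\ln\kappa/(3072\kappa))$.

Let $\sqrt\kappa\le A\le\kappa^{6/5}$. Complete stages of this kind cover all but $\kappa^{1/3}+O(\sqrt A)\le A/2$ of the first $A$ iterations of a period. Those $A$ iterations therefore multiply the gap by at most

$$\exp(-A\ln\kappa/(6144\kappa)).\tag{2.3}$$

No period is longer than $\kappa^{6/5}$. Otherwise, one of its stages would end with $\kappa^{6/5}/2\le k-k_0\le\kappa^{6/5}$. There (2.1) and (2.3) give $\|F_k\|\le\|F_{k_0}\|/2$, which ends the period.

Now split the first $k\ge\kappa/\ln\kappa$ iterations into periods, the last possibly truncated. If at least half of the iterations lie in pieces of length at least $\sqrt\kappa$, then (2.3) gives

$$\Delta_k\le\exp(-k\ln\kappa/(12288\kappa))\Delta_0.$$

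If not, at least $k/(2\sqrt\kappa)-1$ periods have been completed, and each has halved the residual. Then (2.1) gives $\Delta_k\le\kappa\,4^{1-k/(2\sqrt\kappa)}\Delta_0$, which is smaller still. ∎

## 3. Worst-case problem: Construction and lower bound

We use the resisting-oracle approach of [7]. We answer a given rule step by step, and then show that the answers come from one function. The second part uses the following result.

**Lemma 3.1** (Taylor, Hendrickx and Glineur [13, Theorem 4]). *Let $0\le\mu<L$, and let $(x_i,F_i,f_i)$ be finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. There is a $\mu$-strongly convex $f$ with $L$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=F_i$ for all $i$, if and only if, for all $i,k$,*

$$D(i,k):=f_i-f_k-\langle F_k,x_i-x_k\rangle\ge\frac\mu2\|x_i-x_k\|^2+\frac{\|F_i-F_k-\mu(x_i-x_k)\|^2}{2(L-\mu)}.$$

In the construction, almost all of the gap lies in one coordinate $X$ of small curvature $\nu$. A rule can gradually align its direction with this coordinate. We prevent that by increasing the size $G$ of the other components of the residual. The price is a factor $K\asymp\ln(1/\nu)$ in the step lengths, because $G$ has logarithmically many scales to pass through.

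**Constants.** Fix

$$R=10^5,\qquad b_*=10^{-8},\qquad\xi=10^{-22},\qquad\eta=10^{-30}.$$

The symbols $c_1,C_1$ denote positive constants determined by these four numbers. Next, $M$ is a sufficiently large absolute constant, and $c,C$ may also depend on $M$. All these symbols may change from line to line. Finally, $\nu>0$ is sufficiently small. No constant depends on $\nu$ or on the rule. Put

$$K=M\ln(1/\nu),\qquad\lambda(G)=\min\{G^{3/2},KG,\nu^{-1/2}\},\qquad\Phi(G)=\int_{M^2}^G\frac{dg}{\lambda(g)}.$$

The function $\lambda$ is nondecreasing, and $\lambda(aG)\le a^{3/2}\lambda(G)$ for $a\ge1$. For $M^2\le G\le1/(M\sqrt\nu)$,

$$MG\le\lambda(G)\le\frac{G^2}M,\qquad0\le\Phi(G)\le\frac2M+\frac{\ln G}K+G\sqrt\nu\le\frac4M.\tag{3.1}$$

**An auxiliary curve.** Let $\psi$ be the tent function on $[-1/2,1/2]$, normalized in $L^2(\mathbb R)$. Its autocorrelation $B$ is nonincreasing on $[0,\infty)$, with $B(1/2)=1/4$ and $B(1)=0$. In $\mathcal H=L^2(\mathbb R)\oplus L^2(\mathbb R)$ define

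$$v(\tau)=\Big(\sqrt{1-\xi/R}\;\psi(\cdot-\tau/\xi),\ \sqrt{\xi/R}\;\psi(\cdot-\tau/R)\Big).$$

This is a $C_1$-Lipschitz curve of unit vectors. It satisfies $\langle v(\tau),v(\tau')\rangle=Q(|\tau-\tau'|)$, where $Q(t)=(1-\xi/R)B(t/\xi)+(\xi/R)B(t/R)$. The function $Q$ is nonincreasing, vanishes on $[R,\infty)$, and satisfies

$$\int_0^\infty Q\le2\xi,\qquad Q\ge\frac\xi{4R}\ \text{ on }[0,R/2],\qquad Q\le\frac\xi R\ \text{ on }[\xi,\infty).$$

**The answers.** We work in $\mathbb R\oplus\mathcal H$, and write $x_k=(X_k,y_k)$ and $p_k=(m_k,W_k)$. Start with

$$X_0=1/\nu,\quad y_0=0,\quad\tau_0=0,\quad G_0=M^2,\quad h_0=M^4,\quad\Lambda_0=\lambda(G_0),\quad p_{-1}=0.$$

At iteration $k$ put

$$s_k=\nu X_k,\quad v_k=v(\tau_k),\quad a_k=\langle v_k,W_{k-1}\rangle,\quad\zeta_k=v_k-a_kW_{k-1},\quad z_k=G_k\zeta_k-s_km_{k-1}W_{k-1},$$

and answer

$$F_k=(s_k,z_k),\qquad f_k=\tfrac\nu2X_k^2+h_k.$$

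The rule returns $d_k$. Scale $-d_k$ by a positive factor to obtain

$$p_k=\gamma_kp_{k-1}+\frac{b_k}{G_k}F_k,\qquad\|W_k\|=1,\quad\gamma_k\ge0,\quad b_k>0,$$

where $\gamma_0=0$ and $b_0=1$. Call step $k$ *short* if $b_k\le b_*$, and *long* otherwise. Let $\ell_k=b_k$ for a short step and $\ell_k=R$ for a long step. We call $\ell_k$ the *duration* of the step. Set

$$t_k=\Lambda_k\ell_k,\quad u_k=G_kb_k,\quad x_{k+1}=x_k-t_kp_k,\quad\tau_{k+1}=\tau_k+\ell_k,\quad\omega_k=t_km_k\frac{s_k+s_{k+1}}2.$$

After a long step, set $h_{k+1}=h_0$ and $G_{k+1}=G_0$. After a short step, set

$$\begin{aligned}h_{k+1}&=\max\big\{h_0,\ h_k+\omega_k-\eta u_k\min\{\lambda(G_k)b_k,G_k\}\big\},\\G_{k+1}&=\min\big\{\sqrt{h_{k+1}},\ (1+3\eta b_k)G_k\big\}.\end{aligned}\tag{3.2}$$

In both cases, set

$$\Lambda_{k+1}=\max\{\lambda(G_{k+1}),(1-\eta\ell_k)\Lambda_k\}.\tag{3.3}$$

By construction, $\langle F_{k+1},p_k\rangle=0$. Also,

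$$\delta_k:=f_k-f_{k+1}=\omega_k+h_k-h_{k+1},\qquad h_0\le G_k^2\le h_k,\qquad\lambda(G_k)\le\Lambda_k\le\nu^{-1/2}.$$

Put $T_k=\sum_{j<k}t_j$. Stop at the first index $N$ for which $T_N>1/(4M^2\nu)$ or $N\ge1/\nu$. Since $t_k\le R\nu^{-1/2}$, we have $T_N\le1/(2M^2\nu)$.

The long steps divide the indices into *runs*: a new run starts after each long step. Vectors $v_j$ from different runs are orthogonal.

**Lemma 3.2.** *The construction is well defined. For $0\le i\le k\le N$,*

$$0\le m_{k-1}\le\tfrac34,\qquad0.9\le s_k\le1,\qquad h_k\le\frac1{M^2\nu},\tag{3.4}$$

$$0\le\langle v_k,W_{i-1}\rangle\le\min\{2\xi,\ RQ(\tau_k-\tau_i)\}.\tag{3.5}$$

*For $k<N$ we have $b_k\le2$ and $W_k=\rho_kW_{k-1}+b_kv_k$, where*

$$-5\xi\le\rho_k\le1-a_kb_k-\frac{b_k^2}4,\qquad m_k\ge\frac{b_k}{2G_k},\qquad1-\eta\ell_k\le\frac{\Lambda_{k+1}}{\Lambda_k}\le1+5\eta\ell_k.\tag{3.6}$$

*If step $k$ is short, then also*

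$$\rho_k\ge1-2b_*b_k,\quad\gamma_k\ge1-b_k^2,\quad|m_k-m_{k-1}|\le b_k,\quad|G_{k+1}-G_k|\le3\eta u_k.\tag{3.7}$$

*Proof.* We use induction on $k$, with the additional claim

$$m_{k-1}\le\tfrac12+28\,\Phi(G_k).\tag{3.8}$$

Write $\pi_{j,l}=\rho_{j+1}\cdots\rho_l$, with empty products equal to $1$. Then $W_l=\sum_{j\le l}\pi_{j,l}b_jv_j$. Only indices $j$ in the run of $k$ contribute to $\langle v_k,W_{i-1}\rangle$, and for them $0<\pi_{j,i-1}\le1$. Hence this inner product lies between $0$ and $\int_{\tau_k-\tau_i}^\infty Q$, which proves (3.5). In particular $0\le a_k\le2\xi$, so $\zeta_k\ne0$ and the normalization of $p_k$ is possible.

Take $\rho_0=0$. For $k\ge1$, put $\tilde\gamma=\gamma_k-b_ks_km_{k-1}/G_k$. Then

$$W_k=\tilde\gamma W_{k-1}+b_k\zeta_k,\qquad\tilde\gamma^2=1-b_k^2(1-a_k^2),\qquad\rho_k=\tilde\gamma-a_kb_k.$$

Thus $b_k\le2$ and $\tilde\gamma\ge-2/M^2\ge-\xi$. For a short step, $\tilde\gamma$ must be the positive root. This gives the bounds on $\rho_k$ and $\gamma_k$. Since $m_k=\gamma_km_{k-1}+b_ks_k/G_k$, it also gives the bounds on $m_k$ in (3.6) and (3.7), together with

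$$m_k\le(1-b_k^2/4)m_{k-1}+2b_k/G_k\le1.\tag{3.9}$$

Therefore $0\le\omega_k\le t_k$, $1\ge s_{k+1}\ge1-\nu T_{k+1}\ge0.9$, and $h_{k+1}\le h_0+T_{k+1}\le1/(M^2\nu)$. The bounds on $G_{k+1}$ and $\Lambda_{k+1}$ follow from (3.2) and (3.3).

It remains to prove (3.8) at $k+1$. We may assume $m_k>1/2$. Then $m_{k-1}\ge1/4$, and (3.9) gives

$$m_k-m_{k-1}\le2b_k/G_k-b_k^2/16.\tag{3.10}$$

For a long step, this and (3.1) would give $m_k\le\frac12+112/M+4/M^2-b_*^2/16<\frac12$. So the step is short.

Now $\omega_k\ge0.45\lambda(G_k)b_k$. By (3.1), both branches of the minimum defining $G_{k+1}$ satisfy

$$G_{k+1}-G_k\ge\lambda(G_k)\big(b_k/(7G_k)-\eta b_k^2\big).$$

Between $G_k$ and $G_{k+1}$, the function $\lambda$ varies by a factor less than two. Hence

$$\Phi(G_{k+1})-\Phi(G_k)\ge b_k/(14G_k)-2\eta b_k^2.$$

With (3.10), this proves (3.8), and then (3.1) gives $m_k\le3/4$. ∎

**Lemma 3.3.** *We have $N\ge c/(\nu\ln(1/\nu))$. Moreover,*

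$$h_k\le G_k\Lambda_k/M,\qquad\delta_k\ge cu_k^2,\qquad\text{and}\quad\delta_k\le\eta G_kt_kb_k\ \text{ for a short step}.\tag{3.11}$$

*For $i<k\le N$,*

$$\nu\sum_{l=i}^{k-1}t_l\Lambda_l\le C\big(h_i+\nu(X_i-X_k)^2\big).\tag{3.12}$$

*Proof.* If $h_k=G_k^2$, the first bound in (3.11) follows from (3.1). Otherwise step $k-1$ was short and $G_k=(1+3\eta b_{k-1})G_{k-1}$. In that step $G\Lambda$ increased by at least $\eta M^2t_{k-1}$, while $h$ increased by at most $t_{k-1}$. So the bound follows by induction.

The upper bound on $\delta_k$ is immediate from (3.2). If $h_{k+1}>h_0$, then (3.2) gives $\delta_k\ge\eta u_k^2$. If $h_{k+1}=h_0$, then (3.1) and (3.6) give

$$\delta_k=\omega_k+h_k-h_0\ge b_k^2+G_k^2-G_0^2\ge cu_k^2.$$

*The number of steps.* Call step $k$ *tight* if $\Lambda_{k+1}>(1-\eta\ell_k)\Lambda_k$. A tight step has $\Lambda_k\le2\lambda(G_k)$ and $\Lambda_{k+1}-\Lambda_k\le5\eta t_k$. Any other step has $\Lambda_k-\Lambda_{k+1}=\eta t_k$. Summing,

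$$T_N\le\Lambda_0/\eta+6\sum_{k\text{ tight}}t_k.$$

A tight step with $u_k\le4M^2$ has $t_k\le2KG_k\ell_k\le CK$. For a tight step with $u_k>4M^2$ we have $G_k>2G_0$, and there are two cases.

- If it is long, then $\delta_k\ge G_k^2/2$ and $t_k\le2RG_k^2/M$.
- If it is short, then $h_{k+1}>h_0$, and $\delta_k\ge\eta M\lambda(G_k)b_k\ge\eta Mt_k/2$.

So every tight step has $t_k\le CK+\delta_k/12$. Since $\sum\delta_k\le\sum\omega_k\le T_N$, we obtain $T_N\le CKN$. The stopping rule now gives the bound on $N$.

*Proof of (3.12).* All sums are over $i\le l<k$. Put $Z=h_i+\sum\omega_l=h_k+\sum\delta_l$. Then $h_l\le Z$ for $i\le l\le k$, and $Z\le h_i+X_i-X_k$.

Every step satisfies $G_{l+1}^2\ge G_l^2-\delta_l$ and $\gamma_l\ge1-b_l^2/b_*^2$. Therefore

$$G_{l+1}^2m_l-G_l^2m_{l-1}\ge u_l/2-u_l^2/b_*^2-\delta_l\ge u_l/2-C\delta_l,$$

and so $\sum u_l\le CZ$. Treating tight and other steps separately, and using $\lambda(G)^2\le G^3$, we also get

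$$\eta t_l\Lambda_l\le\Lambda_l^2-\Lambda_{l+1}^2+Ch_lu_l.$$

Hence $\sum t_l\Lambda_l\le C(\nu^{-1}+Z^2)$. This implies (3.12), because $1\le h_i\le1/\nu$. ∎

For $i\le k$ define

$$E_{ik}=\langle W_{k-1},y_i-y_k\rangle,\qquad U_{ik}=\langle\zeta_k,y_k-y_i\rangle,\qquad V_{ik}=\langle\zeta_i,y_i-y_k\rangle.$$

**Lemma 3.4.** *Let $0\le i<k\le N$, and let $r$ be the first index of the run of $k$.*

*(a) $0\le E_{ik}\le80\Lambda_k/\xi$ and $|\langle W_{i-1},y_i-y_k\rangle|\le C_1\Lambda_i$. If $i<r$, then $E_{ik}\ge\frac12\pi_{r-1,k-1}t_{r-1}$.*

*(b) If $r\le l<k$ and $\sigma=\tau_k-\tau_{l+1}$, then $-\langle\zeta_k,W_l\rangle\ge\frac12\sigma Q(\sigma)$.*

*(c) If $\tau_k-\tau_i>1$, then $U_{ik}\ge c_1\Lambda_k\min\{1,\tau_k-\tau_r\}$ and $V_{ik}\ge c_1\Lambda_i$.*

*(d) If steps $i,\dots,l$ are short and $\tau_{l+1}-\tau_i\le R$, then*

$$\langle\zeta_i,W_l\rangle\ge\frac{\xi}{10R}\min\{\tau_{l+1}-\tau_i,R/2\}.$$

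*Proof.* By (3.7), a product of factors $\rho_j$ over short steps of total duration $\sigma\le2R$ is at least $1-2b_*\sigma\ge0.9$. Expanding $W_{k-1}$ therefore gives

$$a_k\ge\frac\xi{5R}\min\{\tau_k-\tau_r,R/2\}.\tag{3.13}$$

By (3.6) and (3.13), each short step $j$ has $\rho_j\le e^{-\xi\ell_j/10}$, except for initial steps of its run with total duration at most $R$. The long step that ends a run has $|\rho_j|\le1-b_*^2/4\le e^{-\xi R/5}$, which compensates for those steps. Thus

$$|\pi_{j,l}|\le2e^{-\xi(\tau_{l+1}-\tau_j)/10}.$$

Also $\Lambda_j\le e^{5\eta|\tau_j-\tau_l|}\Lambda_l$ for all $j,l$. Comparison with an integral yields

$$|\pi_{j,l}|\Lambda_{l+1}\le2\Lambda_j,\qquad\sum_{l\ge j}|\pi_{j,l}|t_l\le\frac{40\Lambda_j}\xi,\qquad\sum_{j\le l}|\pi_{j,l}|t_j\le\frac{40\Lambda_{l+1}}\xi.\tag{3.14}$$

*(a)* We have $E_{ii}=0$ and

$$E_{i,l+1}=\rho_lE_{il}+t_l+b_l\langle v_l,y_i-y_l\rangle.$$

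By (3.5), $0\le\langle v_l,y_i-y_l\rangle\le4\xi R\Lambda_l$, so the last term lies in $[0,t_l]$. Now (3.14) gives $|E_{il}|\le80\Lambda_l/\xi$. If $E_{il}\ge0$, a short step gives $E_{i,l+1}\ge\rho_lE_{il}\geq0$, and a long step gives $E_{i,l+1}\ge t_l-400\Lambda_l\ge t_l/2$. This proves the assertions about $E_{ik}$.

For the remaining assertion, expand

$$\langle W_{i-1},W_l\rangle=\pi_{i-1,l}\|W_{i-1}\|^2+\sum_{j=i}^l\pi_{j,l}b_j\langle W_{i-1},v_j\rangle.$$

Multiply by $t_l$, sum over $l$, and apply (3.5) and (3.14). Only indices with $\tau_j-\tau_i<R$ contribute to the inner sum.

*(b)* Put $\pi=\pi_{l,k-1}>0$ and $w=\langle v_k,W_l\rangle$. Expanding $W_{k-1}$ from $W_l$ gives $\langle W_{k-1},W_l\rangle\ge\pi$ and $a_k\ge\pi w+\pi\sigma Q(\sigma)$. Hence

$$-\langle\zeta_k,W_l\rangle\ge\pi^2\sigma Q(\sigma)-(1-\pi^2)w.$$

By (3.5), $w\le RQ(\sigma)$. If $\sigma\ge R$, the right side is zero. Otherwise $\pi\ge0.9$ and $1-\pi^2\le4b_*\sigma$, and (b) follows.

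*(d)* Put $q_l=\langle\zeta_i,W_l\rangle$. Then $q_{i-1}=0$, and (3.5) gives, for $l\ge i$,

$$q_l=\rho_lq_{l-1}+b_l\langle\zeta_i,v_l\rangle,\qquad\tfrac12Q(\tau_l-\tau_i)\le\langle\zeta_i,v_l\rangle\le Q(\tau_l-\tau_i).\tag{3.15}$$

This proves (d). It also shows that $0\le q_l\le b_*+2\xi\le2b_*$ as long as steps $i,\dots,l$ are short.

*(c), the bound on $U_{ik}$.* We have $U_{ik}=-\sum_{l=i}^{k-1}t_l\langle\zeta_k,W_l\rangle$. The terms with $l\ge r$ are nonnegative by (b). If $i<r$, the other terms add up to $a_k\pi_{r-1,k-1}E_{ir}\ge0$, by the orthogonality of runs.

If $\tau_k-\tau_r\ge1$, the terms with $1/2\le\tau_k-\tau_{l+1}<1$ contribute at least $c_1\Lambda_k$. If $\tau_k-\tau_r<1$, then $i<r$, and the bound follows from (3.13) and $E_{ir}\ge t_{r-1}/2$.

*(c), the bound on $V_{ik}$.* We have $V_{ik}=\sum_{l=i}^{k-1}t_lq_l$. If all these steps are short, (d) suffices. Otherwise let $J$ be the first long step among them. Then

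$$V_{ik}=V_{iJ}+q_JA_J,\qquad V_{iJ}\ge0,\qquad A_J=\sum_{l=J}^{k-1}\pi_{J,l}t_l.$$

We claim that $t_J/2\le A_J\le40\Lambda_J/\xi$. The upper bound is (3.14). The lower bound is clear if there is no further long step before $k$. If $J'<k$ is the next one, backward induction and (3.14) give

$$A_J\ge t_J+\pi_{J,J'-1}\rho_{J'}A_{J'}\ge t_J-400\Lambda_J\ge t_J/2.$$

Suppose first that $\tau_J-\tau_i\le R/2$. Then $q_J\ge\rho_Jq_{J-1}+b_J\xi/(8R)$. If $\rho_J\ge0$, this is at least $b_*\xi/(8R)$. If $\rho_J<0$, then $\|W_J\|=1$ forces $b_J\ge1/2$, so $q_J\ge\xi/(16R)-10\xi b_*\ge\xi/(32R)$. In both cases $V_{ik}\ge c_1\Lambda_i$.

Suppose next that $\tau_J-\tau_i>R/2$. Consider the steps $l<J$ with $\tau_{l+1}\ge\tau_J-R/4$. Their total duration is at least $R/4$. For each of them, (3.15) gives

$$q_{J-1}\le q_l+\sum_{j=l+1}^{J-1}b_jQ(\tau_j-\tau_i).$$

The sum vanishes if $\tau_{l+1}-\tau_i\ge R$. Otherwise it is at most $\xi/4$, while $q_l\ge\xi/40$ by (d). Thus $q_l\ge q_{J-1}/11$, and $V_{iJ}\ge R\Lambda_Jq_{J-1}/88$. It follows that

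$$q_JA_J\ge-200\Lambda_Jq_{J-1}\ge-V_{iJ}/2.$$

Hence $V_{ik}\ge V_{iJ}/2\ge c_1\Lambda_i$, by (d). ∎

Add one more triple to the data: $x_*=0$, $F_*=(0,z_0)$, $f_*=h_0$.

**Lemma 3.5.** *There is an absolute constant $c_*\in(0,1]$ such that, for all $i,k\in\{0,\dots,N,*\}$,*

$$D(i,k)\ge c_*\big(\|F_i-F_k\|^2+\nu\|x_i-x_k\|^2\big).$$

*Proof.* Let $0\le i<k\le N$ and $\tau=\tau_k-\tau_i$. We bound both $D(i,k)$ and $D(k,i)$.

**Case 1: $\tau\le1$.** Steps $i,\dots,k-1$ are short. On this range, $G_l$ and $\Lambda_l$ stay within a factor two of $G_i$ and $\Lambda_i$. In step $l$, the quantities $W$, $m$ and $s$ change by at most $2b_l$, $b_l$ and $b_l$, respectively. Consequently,

$$\|F_i-F_k\|^2+\nu\|x_i-x_k\|^2\le CG_i^2\tau^2.$$

For $j\in\{i,k\}$ and $i\le l<k$,

$$\langle F_j,p_l\rangle=G_j\langle\zeta_j,W_l\rangle+s_j\big(m_l-m_{j-1}\langle W_{j-1},W_l\rangle\big).$$

The last term is at most $3|\tau_j-\tau_{l+1}|$ in absolute value. Since $G_j\ge M^2$, Lemma 3.4(b),(d) give

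$$-\langle F_k,p_l\rangle\ge\frac{\xi G_k}{20R}(\tau_k-\tau_{l+1}),\qquad\langle F_i,p_l\rangle\ge\frac{\xi G_i}{20R}(\tau_{l+1}-\tau_i).$$

Using (3.11), $t_l\ge u_l$ and $2\eta\le\xi/(40R)$, we obtain

$$D(i,k)=\sum_l\big(\delta_l-t_l\langle F_k,p_l\rangle\big)\ge cG_i^2\sum_l\big(b_l^2+2b_l(\tau_k-\tau_{l+1})\big)=cG_i^2\tau^2,$$

$$D(k,i)=\sum_l\big(t_l\langle F_i,p_l\rangle-\delta_l\big)\ge cG_i^2\sum_lb_l(\tau_{l+1}-\tau_i)\ge\tfrac c2G_i^2\tau^2.$$

**Case 2: $\tau>1$.** Write $D(i,k)=\frac\nu2(X_i-X_k)^2+H(i,k)$, where $H(i,k)=h_i-h_k-\langle z_k,y_i-y_k\rangle$. We claim that

$$\min\{H(i,k),H(k,i)\}\ge c\,(h_i+G_k^2).\tag{3.16}$$

By Lemma 3.4(a),(c) and (3.11),

$$H(k,i)\ge h_k-h_i+c_1G_i\Lambda_i-C_1\Lambda_i\ge h_k+h_i.$$

In the other order,

$$H(i,k)=h_i-h_k+G_kU_{ik}+s_km_{k-1}E_{ik}.$$

Let $r$ be the first index of the run of $k$, and put $A=\tau_k-\tau_r$. If $A\ge1$, then $G_kU_{ik}\ge2h_k$, and (3.16) follows.

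If $A<1$, then $i<r$ and step $r-1$ is long. Hence $G_k\le2G_0$ and

$$h_k\le h_0+2A\Lambda_k\le h_0+G_kU_{ik}.$$

By (3.6) and (3.7), $m_{k-1}\ge m_{r-1}/2\ge b_*/(4G_{r-1})$. Lemma 3.4(a) now gives

$$s_km_{k-1}E_{ik}\ge c_1\Lambda_{r-1}/G_{r-1}\ge c_1M\ge1.$$

Thus $H(i,k)\ge h_i-h_0+1\ge h_i/h_0$. Since $G_k^2\le4h_i$, this proves (3.16).

Finally, $\|z_i-z_k\|^2\le C(h_i+G_k^2)$. By Lemma 3.4(a) and (3.12),

$$\nu\|y_i-y_k\|^2\le2\nu\sum_{l=i}^{k-1}t_lE_{i,l+1}\le C\big(h_i+\nu(X_i-X_k)^2\big).$$

Together with (3.16) and $s_i-s_k=\nu(X_i-X_k)$, these bounds settle Case 2.

**Case 3: pairs involving $*$.** We have

$$D(*,k)=\tfrac\nu2X_k^2+H(0,k),\qquad D(k,*)=\tfrac\nu2X_k^2+H(k,0).$$

Step $0$ is long, so (3.16) bounds both $H$-terms below by $c\|z_k-z_0\|^2$ when $k\ge1$. For $k=0$ this bound is trivial. Since $\|y_k\|\le T_N\le X_k$, the assertion follows. ∎

**Theorem 3.6.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $n\ge\kappa$. For every nonnegative CG rule and every $x_0\in\mathbb R^n$, there is a problem satisfying ($K_1$)–($K_3$) on which*

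$$\Delta_k\ge0.8\,\Delta_0>0\quad\text{and}\quad\|F_k\|\ge0.8\,\|F_0\|\qquad\text{for all }k\le c\,\frac\kappa{\ln\kappa}.$$

*Proof.* By scaling the values and residuals, we may take $L=2/c_*$. Set $\nu=4/(c_*^2\kappa)$, so that $\mu=c_*\nu/2$, and carry out the construction.

The data through iteration $k$ lie in the span of $(1,0),(0,v_0),\dots,(0,v_k)$. Since $N+2\le\nu^{-1}+3\le n$, they can be presented to the rule in $\mathbb R^n$ through an isometry that is extended one vector at a time. A translation gives the prescribed starting point.

Since $\mu\le L/2$, the right side of the inequality in Lemma 3.1 is at most

$$\frac2L\|F_i-F_k\|^2+\frac{3\mu}2\|x_i-x_k\|^2.$$

By Lemma 3.5, some $f$ satisfying ($K_1$)–($K_3$) therefore interpolates all the data. The point $x_{k+1}$ lies on the ray from $x_k$ along $d_k$, and $\langle F_{k+1},d_k\rangle=0$. By strong convexity it is the unique point satisfying (1.4). So the rule, applied to this fixed $f$, generates exactly $x_0,\dots,x_N$.

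By Lemma 3.3, $N\ge c\kappa/\ln\kappa$. For $k\le N$, (3.4) gives

$$f_k\ge h_0+\frac{0.81}{2\nu},\qquad f_0=h_0+\frac1{2\nu},\qquad\min f\le f_*=h_0.$$

Hence $\Delta_k\ge0.81\Delta_0>0$. Also $\|F_k\|\ge G_k\|\zeta_k\|\ge0.9M^2$ and $\|F_0\|\le M^2+1$, which gives the residual bound. ∎

**Corollary 3.7.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) For $\kappa\ge\kappa_0$ and $n\ge\kappa$, the least number of iterations in which a nonnegative CG rule can guarantee $\Delta_k\le\Delta_0/2$ lies between $c\kappa/\ln\kappa$ and $C\kappa/\ln\kappa$.*

*(b) For every nonnegative CG rule, every $k\ge2$ and every $n\ge Ck\ln k$, there is a strongly convex $f$ with $L$-Lipschitz gradient on which*

$$\Delta_k\ge\frac{cL\|x_0-\bar x\|^2}{k\ln k}>0.$$

*Proof.* Part (a) combines Theorems 2.5 and 3.6. For (b), apply Theorem 3.6 with $\kappa=Ck\ln k$, and use $\Delta_0\ge\frac\mu2\|x_0-\bar x\|^2$. ∎

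## 4. Conclusions

For smooth strongly convex problems in high dimension, the best deterministic choice of $\theta_k>0$ and $\beta_k\ge0$ with exact line search halves the gap in $\Theta(\kappa/\ln\kappa)$ iterations. The original CD parameter attains this order once it is restarted as in Algorithm 1. In this setting, no further nonnegative formula, spectral scaling, hybrid or restart test can improve the order. Corollary 3.7(b) also excludes the accelerated rate $O(1/k^2)$ for smooth convex functions.

The constants have not been optimized and are very large, so the results concern the order of growth in $\kappa$. The lower bound is proved for a fixed reduction of the gap, and we do not prove that the factor $\ln(1/\varepsilon)$ in Theorem 2.5 is necessary. It does not cover randomized rules, negative $\beta_k$, or the projection iteration of [4, 5]. A restriction on the step sizes is needed, since gradient descent with suitable prescribed steps has complexity of order about $\kappa^{0.79}$ [14]. Whether negative parameters can break the barrier under exact line search remains open.
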